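# A Converse to Doubly Robust Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators turn an accurate reward predictor into an accurate estimate of a policy's value. We prove the converse for contextual bandits with a known logging policy. From any unbiased estimator we extract a regression algorithm whose error is at most the estimator's excess variance over the efficiency bound. The guarantee holds simultaneously in all environments with signal-to-noise ratio at most $\rho$. A second construction goes in the opposite direction. Both change only the sample size, by a factor $1+O(\rho)$, and linear growth in $\rho$ is necessary for the first.

Consequently, for every class of reward functions bounded away from 0 and 1, the minimax excess variance is determined by a minimax regression risk. Under mild regularity, the ratio of the two tends to one. We extend the equivalence to combinatorial actions and, through weight shrinkage, to biased estimators and unbounded importance weights.

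## 1. Introduction

A recommender or advertising system logs the context of each request, the action it took, and the resulting reward (Li et al., 2011; Bottou et al., 2013). *Off-policy evaluation* uses these logs to estimate the reward that a different policy would have earned.

The standard tool is the *doubly robust* (DR) estimator (Robins & Rotnitzky, 1995; Dudík et al., 2011). With the true reward function as its predictor, it attains the efficiency bound (Hahn, 1998). With a fitted predictor, it pays an additional term equal to a weighted regression error. Work on its finite-sample behavior has therefore concentrated on two design choices: how to train the predictor (Cao et al., 2009; Farajtabar et al., 2018) and how to shrink the importance weights (Wang et al., 2017). Su et al. (2020) studied the two together and found that the best way to train depends on whether the weights are shrunk.

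This line of work takes the DR form for granted. Yet the value of a policy is one number, while the reward predictor is an entire function, and a cleverer method might avoid learning the function. When the logging policy is unknown, higher-order estimators do outperform standard DR (Robins et al., 2008).

Our question is therefore: *Can any estimator achieve more than reward regression and weight shrinkage together?* With a known logging policy and noisy rewards, we show that essentially none can. Our contributions are as follows:

- We convert any unbiased estimator into a regression algorithm, and any regression algorithm into a DR estimator, with no loss of accuracy (Theorems 1 and 2). The conversions are explicit and non-asymptotic, and their guarantees hold environment by environment.
- We deduce that the minimax excess variance over an arbitrary reward class lies between two minimax regression risks. No convexity, smoothness or dimension bound is needed. For classes that can be learned in the supremum norm, we obtain the exact constant (Theorem 3).
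- We show that every estimator, biased or not, is matched in locally averaged risk by a DR estimator with clipped weights (Theorem 4).

We also treat combinatorial actions, and we locate the limit of the equivalence: it fails when rewards are nearly deterministic and importance weights are large.

**Comparison with related work.** The closest precursor is due to Klaassen (1987), who showed that a locally asymptotically linear estimator yields a consistent estimator of its influence function. Our extraction starts from his idea and from the jackknife calculus of Efron & Stein (1981). His result is qualitative, whereas ours preserves the rate and, in the limit, the constant.

The closest finite-sample work is by Mou et al. (2022). They bound the excess risk of DR by a weighted regression error. Their lower bounds concern pointwise neighborhoods of a reward function and classes of large fat-shattering dimension. Robins & Ritov (1997) and Wang et al. (2017) treat unrestricted rewards, and Jin & Syrgkanis (2024) prove that DR is optimal when only the error levels of given predictors are known. These lower bounds construct particular hard families. Ours applies to any given class and context distribution, even when its regression rate is unknown.

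Spiess (2025) represents unbiased treatment-effect estimators through leave-one-out adjustments, as used by Wu & Gagnon-Bartsch (2018). Such a representation does not make the adjustments accurate predictions, because their errors can cancel across samples. Finally, Golubev & Härdle (2000) and Dalalyan et al. (2006) computed second-order minimax terms for Sobolev classes in specific semiparametric models, and found that they are nonparametric risks. Theorem 3 establishes this phenomenon for off-policy evaluation over general classes.

## 2. Setup

We observe i.i.d. samples $Z=(x,a,r)$. The context $x$ is drawn from $D(x)$, the action $a$ from a known logging policy $\mu(a\mid x)$ on a finite set $\mathcal A$, and the reward $r\in[0,1]$ from $D(r\mid x,a)$. An *environment* $P$ is a choice of the two unknown distributions, and $\eta(x,a)=\mathbb E_P[r\mid x,a]$.

The target policy $\pi$ is absolutely continuous with respect to $\mu$, with importance weights $w=\pi/\mu$ and value $V(P)=\mathbb E_P[wr]$. We ignore pairs $(x,a)$ with $\mu(a\mid x)=0$, and all functions are measurable.

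Fix a weight map $0\le\hat w\le\min\{w,\lambda\}$ with $\lambda<\infty$, and let $\tilde V(P)=\mathbb E_P[\hat wr]$. Until Section 5, the main case is a bounded $w$ with $\hat w=w$, so that $\tilde V=V$.

Let $\mathcal N$ be the space of *control variates*: bounded functions $h(x,a)$ with $\sum_a\mu(a\mid x)h(x,a)=0$ for every $x$. A bounded reward predictor $f$ defines the control variate

$$h_f(x,a)=\sum_{a'}\mu(a'\mid x)\hat w(x,a')f(x,a')-\hat w(x,a)f(x,a).$$

A *leave-one-out DR estimator* has the form

$$\frac1n\sum_{i=1}^n\Big[\hat w(x_i,a_i)r_i+h_{f_i}(x_i,a_i)\Big],\tag{1}$$

where $f_i$ is computed without $Z_i$. For $\hat w=w$ this is the usual DR formula. Otherwise it is the shrinkage estimator of Su et al. (2020), except that the direct term is shrunk as well.

The ideal summand is $\psi_P=\hat wr+h_\eta$, and $\sigma_P^2=\operatorname{Var}_P(\psi_P)$ is the efficiency bound for $\tilde V$. Since $\mathbb E_P[\psi_P\mid x,a]$ depends only on $x$, the function $\psi_P$ is orthogonal to $\mathcal N$. Hence

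$$\operatorname{Var}_P(\hat wr+h_f)=\sigma_P^2+L_P(f),\qquad L_P(f):=\mathbb E_P(h_f-h_\eta)^2=\mathbb E_x\operatorname{Var}_{a\sim\mu}\big[\hat w\,(f-\eta)\big].\tag{2}$$

A *regression algorithm* $A$ maps $m$ samples to a uniformly bounded predictor. Its risk $R_P(A)$ is the expectation of $L_P$ at its output.

An *estimator* $T$ is a bounded function of $n$ samples. It is *unbiased* if $\mathbb E_PT=\tilde V(P)$ in every environment, as is the case for (1). Its *gap* is its normalized distance from the ideal DR estimator:

$$G_P(T):=n\,\mathbb E_P\Big(T-\frac1n\sum_{i=1}^n\psi_P(Z_i)\Big)^2.$$

**Proposition 1.** *If $T$ is unbiased, then $n\operatorname{Var}_P(T)=\sigma_P^2+G_P(T)$ in every environment.*

All proofs are in the appendix. Because of the normalization, more data does not reduce the gap by itself: DR with a fixed predictor $f$ has gap $L_P(f)$ at every sample size.

Averaging over internal randomness and over orderings of the data worsens none of our criteria. We may therefore assume that estimators and algorithms are deterministic and symmetric.

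To measure noise, fix a known reference distribution $p_0(r\mid x,a)$ and let

$$\mathcal P_\rho=\big\{P:\ \chi^2\big(p_0(\cdot\mid x,a)\,\big\|\,D(\cdot\mid x,a)\big)\le\rho\ \text{ for all }x,a\big\}.$$

For binary rewards and $p_0=\mathrm{Bernoulli}(\eta_0)$, the condition reads

$$(\eta-\eta_0)^2\le\rho\,\eta(1-\eta).\tag{3}$$

Thus $\rho$ bounds the signal-to-noise ratio of a single reward. It places no restriction on the context distribution or on the complexity of $\eta$.

## 3. Our Approach: Regression from Evaluation

We recover an estimator's implicit reward predictor by showing it a fictitious sample. For a function $\phi(x,a,r)$, define

$$\bar\phi(x,a)=\int\phi(x,a,r)\,p_0(dr\mid x,a),\qquad Q\phi(x,a)=\bar\phi(x,a)-\sum_{a'}\mu(a'\mid x)\bar\phi(x,a').$$

The operator $Q$ does not depend on the environment. It maps bounded functions into $\mathcal N$, fixes $\mathcal N$, and sends constants to zero.

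For $P\in\mathcal P_\rho$, Cauchy–Schwarz gives $\bar\phi^2\le(1+\rho)\mathbb E_P[\phi^2\mid x,a]$. Centering over actions is an orthogonal projection, so

$$\|Q\|^2_{L^2(P)\to L^2(P)}\le1+\rho.\tag{4}$$

We also use a second operator $J$ and a constant $\kappa$:

$$(J,\kappa)=\begin{cases}(I-Q,\ 1+2\rho)&\text{if }\rho<1/2,\\ (I,\ 2)&\text{otherwise.}\end{cases}$$

The second choice is valid for every $\rho$, and the first gives sharper constants. We write $Q_i$ and $J_i$ for these operators acting on the $i$-th sample.

### 3.1 From Estimators to Predictors

Let $T$ be an estimator on $n$ samples, and let $U$ be its average over all $n$-subsets of $N\ge n$ samples. Treat $Z_1,\dots,Z_{N-1}$ as training data and $(x_N,a_N)$ as the query, and set

$$\hat h=N\,Q_NJ_1\cdots J_{N-1}U-Q(\hat wr)(x_N,a_N).\tag{5}$$

At each context $x$, the *extracted algorithm* outputs a vector $f(x,\cdot)\in[0,1]^{\mathcal A}$ minimizing $\sum_a\mu(a\mid x)(h_f-\hat h)^2$.

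**Theorem 1.** *For every estimator $T$, the extracted algorithm $A$ satisfies the following in every $P\in\mathcal P_\rho$.*

*(a) If $N\ge\kappa n$, then $R_P(A)\le(1+\rho)\,G_P(T)$.*

*(b) If $T$ is unbiased and $N\ge\kappa(1+\rho)n$, then*

$$R_P(A)\le n\operatorname{Var}_P(T)-\sigma_P^2.$$

One algorithm works for all $P\in\mathcal P_\rho$. If $T$ adapts to unknown smoothness or sparsity, then so does $A$.

With $J=I$, the extraction is also computationally efficient. Before centering, the first term of (5) is $n$ times an average of values of $T$. For $T\in[0,1]$, replacing this average by $B$ random draws per action adds at most $n^2/(4B)$ to the risk bound. Computational lower bounds for regression therefore transfer to evaluation.

### 3.2 From Predictors to Estimators

Inserting a regression algorithm directly into (1) creates covariances between the summands, since each is trained on the others. The same operators control these covariances.

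Let $A$ use $m$ samples. To form $f_i$, average the output of $A$ over all $m$-subsets of the samples other than $Z_i$, and then apply $J_j$ for every $j\ne i$.

**Theorem 2.** *If $n-1\ge\kappa m$, the resulting leave-one-out DR estimator $T$ satisfies*

$$n\operatorname{Var}_P(T)-\sigma_P^2\le R_P(A)\qquad\text{for all }P\in\mathcal P_\rho.$$

*With $(J,\kappa)=(I,2)$, this holds in every environment.*

### 3.3 Minimax Consequences

Let $\mathcal F$ be any class of reward functions and $\mathcal D$ any set of context distributions. Let $\mathcal P$ contain all environments with $\eta\in\mathcal F$ and context distribution in $\mathcal D$, with arbitrary reward noise. Define

$$G_n^\star=\inf_{T\text{ unbiased}}\ \sup_{P\in\mathcal P}\big[n\operatorname{Var}_P(T)-\sigma_P^2\big],\qquad R_m^\star=\inf_A\sup_{P\in\mathcal P}R_P(A),$$

where $T$ uses $n$ samples and $A$ uses at most $m$.

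**Corollary 1.** *If (3) holds for some $\eta_0$ and all $\eta\in\mathcal F$, then for every $n$,*

$$R^\star_{\kappa(1+\rho)n}\ \le\ G_n^\star\ \le\ R^\star_{(n-1)/\kappa}.$$

For mean rewards in $[1/4,3/4]$, this gives $R^\star_{20n/9}\le G^\star_n\le R^\star_{3(n-1)/5}$, whatever the class and the importance weights.

As an example, take two equally likely actions, a deterministic target, and uniform contexts on $[0,1]^d$. Then $L_P$ is the ordinary squared error on the target action. For a Hölder ball of any smoothness $s>0$, the classical regression rate (Stone, 1982) gives $G_n^\star\asymp n^{-2s/(2s+d)}$.

Robins & Ritov (1997) showed that the efficiency bound cannot always be attained uniformly. We can now say exactly when unbiased estimators attain it.

**Corollary 2.** *Suppose that $\mathcal D$ contains one distribution and that $\mathcal F$ takes values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Then $G_n^\star\to0$ if and only if $\mathcal F$ is totally bounded under the pseudometric $\|h_f-h_g\|_{L^2}$.*

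A pilot estimate of $\eta$ can serve as $\eta_0$ and drive $\rho$ to zero. Call $\mathcal P$ *uniformly learnable* if, for every $t>0$, some algorithm with some finite sample size achieves $\|f-\eta\|_\infty\le t$ with probability at least $3/4$ in every $P\in\mathcal P$. No rate is required.

**Theorem 3.** *Let $\mathcal P$ be uniformly learnable, with $\mathcal F$ taking values in $[\epsilon,1-\epsilon]$. For every $\delta\in(0,1)$ there is $c>0$ such that the following hold for all large $n$, simultaneously in all $P\in\mathcal P$ with binary rewards.*

*(a) Every estimator $T$ on $n$ samples yields an algorithm $A$ on at most $(1+\delta)n$ samples with $R_P(A)\le(1+\delta)G_P(T)+e^{-cn}$.*

*(b) Every algorithm $A$ on at most $(1-\delta)n$ samples yields a leave-one-out DR estimator $T$ on $n$ samples with $G_P(T)\le(1+\delta)R_P(A)$.*

*In particular, if $R_n^\star$ is regularly varying in $n$, then $G_n^\star/R_n^\star\to1$.*

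The best variance guarantee available to unbiased estimators is then

$$\frac{\sigma_P^2}{n}+(1+o(1))\frac{R_n^\star}{n},$$

and a DR estimator attains it.

## 4. Equivalence for Combinatorial Actions

Now let actions be vectors $\mathbf a\in\mathbb R^d$, and restrict attention to *linear* environments, in which $\eta(x,\mathbf a)=\boldsymbol\eta(x)^\top\mathbf a$. For simplicity, let the context space be finite. Assume that $\mathbf q_x=\mathbb E_\pi[\mathbf a\mid x]$ lies in the span of the support of $\mu(\cdot\mid x)$.

Here we take $\hat w$ to be the signed pseudo-inverse weights of Swaminathan et al. (2017), so that $\tilde V=V$. Unbiasedness is required only in linear environments.

Linearity enlarges the space of control variates to

$$\mathcal N_{\rm lin}=\big\{h(x,\mathbf a)+u(x,\mathbf a)r:\ \mathbb E_\mu[h\mid x]=0,\ \ \mathbb E_\mu[u\,\mathbf a\mid x]=0\big\}.$$

Write $s_P^2(x,\mathbf a)$ for the reward variance, and let $\Gamma_x=\mathbb E_\mu[\mathbf a\mathbf a^\top/s_P^2\mid x]$. The ideal summand takes the generalized least squares form

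$$\psi_P=\boldsymbol\eta^\top\mathbf q_x+\frac{\mathbf q_x^\top\Gamma_x^\dagger\mathbf a}{s_P^2}\,(r-\boldsymbol\eta^\top\mathbf a).\tag{6}$$

An algorithm now outputs a summand $\hat\psi\in\hat wr+\mathcal N_{\rm lin}$, and its risk is $R_P=\mathbb E\|\hat\psi-\psi_P\|_{L^2(P)}^2$.

Suppose that $p_0$ has linear means in $(0,1)$ and positive variances. Let $Q$ be the orthogonal projection onto $\mathcal N_{\rm lin}$ under $\mu$ and $p_0$, taken separately at each context.

**Proposition 2.** *With these definitions, Proposition 1 and Theorems 1 and 2 hold in all linear environments whose reward densities relative to $p_0$ lie in $[(1+\rho)^{-1/2},(1+\rho)^{1/2}]$.*

An efficient estimator for slates must therefore learn the whole summand (6), including its variance-adapted weights.

## 5. Shrinkage and Biased Estimators

We return to atomic actions, allow $w$ to be unbounded, and consider arbitrary estimators of the true value $V$. For $T$ on $n$ samples, define the excess error

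$$\mathcal E_P(T)=n\,\mathbb E_P\big(T-V(P)\big)^2-\sigma_P^2.$$

A constant estimator is perfect in some environments, so a pointwise comparison is impossible. We instead average along one short path through $P$, which is a universal least favorable path in the sense of van der Laan & Gruber (2016).

Let $M_s(x,a)=\mathbb E_P[e^{s\hat wr/\lambda}\mid x,a]$, and define $P_s$ by

$$D_s(dr\mid x,a)=\frac{e^{s\hat wr/\lambda}}{M_s(x,a)}D(dr\mid x,a),\qquad D_s(dx)\propto\prod_aM_s(x,a)^{\mu(a\mid x)}\,D(dx).$$

Fix $\tau\in(0,1]$. Let $\langle\cdot\rangle$ denote the average over $P_s$, where $s$ has density $q(s)=\frac{15}{16\tau}(1-s^2/\tau^2)^2$ on $[-\tau,\tau]$. Let $b=\mathbb E_P[w-\hat w]$ be the pessimistic bias bound of Su et al. (2020), and put

$$\Delta=\frac{4\lambda/\tau+3nb}{\sqrt n}.$$

**Theorem 4.** *For every estimator $T$ on $n$ samples, there is a leave-one-out DR estimator $T'$ with weights $\hat w$, on $\lceil\kappa^2n\rceil+1$ samples, with the following property. For every $P$ whose path lies in $\mathcal P_\rho$, we have $\langle\mathcal E(T)\rangle\ge-\Delta^2$ and*

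$$\sqrt{\langle\mathcal E(T')\rangle}\ \le\ \sqrt{1+\rho}\,\Big(\sqrt{\max\{\langle\mathcal E(T)\rangle,0\}}+5\Delta\Big).$$

Each excess error is normalized by its own sample size, so the additional samples do not help $T'$ in the leading term.

Consider clipping, $\hat w=\min\{w,\lambda\}$, at the level $\lambda=nb$ that minimizes the pessimistic bound $b^2+\mathbb E[\hat w^2]/n$. For fixed $\tau$, the slack on the scale of mean squared error is $\Delta^2/n=O(\lambda^2/n^2)$. This is the order of the squared contribution of one clipped sample.

We have $\Delta^2=O(1/n)$ for bounded weights, and $\Delta^2=O(n^{2/\gamma-1})$ when $\mathbb E[w^\gamma]<\infty$ with $\gamma>2$. When the weights have infinite variance, $\Delta^2$ can be as large as $\sigma_P^2$, and the theorem then gives no second-order information.

## 6. Deterministic Rewards

Deterministic rewards generally have $\rho=\infty$. For a deterministic target policy, overlap can take the place of noise. Rewards of actions other than $\pi(x)$ do not affect the value, and we set them to zero.

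**Proposition 3.** *Let $\pi$ be deterministic and $\hat w=w\le\lambda$. Every unbiased estimator $T$ on $n$ samples yields an algorithm $A$ on $\lceil2\lambda n\rceil$ samples such that*

$$R_P(A)\le G_P(T)+\lambda e^{-n/4}$$

*in every environment where actions other than $\pi(x)$ have reward zero.*

In this setting, regression needs at most $O(\min\{1+\rho,\lambda\})$ times as many samples as evaluation. This order is optimal.

**Proposition 4.** *Let $p\in(0,1/2]$, and let $n$ be a multiple of 256. There is a family of environments as in Proposition 3, with $\lambda=1/p$ and contained in $\mathcal P_{16/p}$, such that:*

- *some unbiased estimator on $n$ samples has gap at most $1/(32p)$ throughout the family;*
- *every algorithm on at most $n/(512p)$ samples has worst-case risk at least $1/(17p)$.*

*Both conclusions also hold for a family with deterministic rewards.*

## 7. Conclusion

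With a known logging policy and noisy rewards, approaching the efficiency bound is the same statistical problem as learning the reward function in the loss (2). Up to the factors in our theorems, the two design choices studied by Su et al. (2020), the predictor and the shrinkage, account for what any estimator can achieve.

Our constructions with sharp constants are not computationally efficient. It remains open to make them so, and to characterize optimal evaluation when both noise and overlap are small.

---

## A. Preliminaries

Fix $P$, and take all norms under products of $P$. A function of several samples is *degenerate* if it has mean zero in each argument when the others are held fixed. Degenerate functions of different sets of samples are orthogonal.

We use the Hoeffding decomposition (Hoeffding, 1948; Efron & Stein, 1981). Every symmetric square-integrable function of $n$ samples can be written as

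$$W=\sum_{k=0}^n\sum_{|S|=k}g_k(Z_S),\qquad\text{with}\qquad\|W\|^2=\sum_k\binom nk\|g_k\|^2,\tag{7}$$

where each $g_k$ is symmetric and degenerate. Averaging $W$ over the $n$-subsets of $N$ samples replaces $g_k$ by $c_kg_k$, where $c_k=\binom nk/\binom Nk\le(n/N)^k$.

Both $Q$ and $J$ preserve the property of having mean zero, so they preserve degeneracy. On a function that does not depend on $Z_i$, the operator $Q_i$ gives zero and $J_i$ acts as the identity.

Let $\operatorname{Sym}$ denote averaging over permutations of the arguments, which is an orthogonal projection.

**Lemma 1.** *Let $E_1,E_2$ be closed subspaces of $L^2(P)$ with $|\langle u,v\rangle|\le c\|u\|\|v\|$ for all $u\in E_1$ and $v\in E_2$. If $F\in E_1\otimes E_2^{\otimes(k-1)}$, then*

$$k\|\operatorname{Sym}F\|^2\le(1+c^2)^{k-1}\|F\|^2.$$

*Proof.* The quantity $\|\operatorname{Sym}F\|^2$ is the average of $\langle F,F'\rangle$ over the permuted copies $F'$ of $F$. A fraction $1/k$ of them keep the $E_1$ factor in position 1, and each of these contributes at most $\|F\|^2$.

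Otherwise the $E_1$ factor moves to a position $j\ne1$. With $\Pi^{(1)},\Pi^{(2)}$ the orthogonal projections onto $E_1,E_2$, we then have

$$\langle F,F'\rangle=\big\langle F,\ (\Pi^{(1)}\Pi^{(2)})_1(\Pi^{(2)}\Pi^{(1)})_jF'\big\rangle\le c^2\|F\|^2.$$

Finally, $1+(k-1)c^2\le(1+c^2)^{k-1}$. ∎

**Lemma 2.** *Assume (4), and let $\Lambda_k=Q\otimes J^{\otimes(k-1)}$.*

*(a) For symmetric $g$, we have $k\|\Lambda_kg\|^2\le(1+\rho)\kappa^{k-1}\|g\|^2$.*

*(b) If $e$ lies in the range of $Q$ in its first argument, then $k\|\operatorname{Sym}(I\otimes J^{\otimes(k-1)})e\|^2\le\kappa^{k-1}\|e\|^2$.*

*Proof.* For $J=I$, both claims follow from $k\le2^{k-1}$, and (b) does not need (4).

Now let $J=I-Q$, and put $c^2=\rho/(1+\rho)$. For unit vectors $u\in\operatorname{ran}Q$ and $v\in\ker Q$,

$$1=\|Q(u-\langle u,v\rangle v)\|^2\le(1+\rho)(1-\langle u,v\rangle^2).$$

Thus $\operatorname{ran}Q$ and $\ker Q$ satisfy the hypothesis of Lemma 1. It follows that $\|u+v\|^2\ge(1-c^2)\|v\|^2$ for all $u,v$ in these subspaces, so $\|J\|^2\le1+\rho$. The adjoint $Q^*$ is idempotent with the same norm as $Q$, so the same statements hold for it.

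Note that $(1+c^2)(1+\rho)=\kappa$. For (b), apply Lemma 1 to $(I\otimes J^{\otimes(k-1)})e$, whose squared norm is at most $(1+\rho)^{k-1}\|e\|^2$.

For (a), the range of $\Lambda_k^*$ lies in $\operatorname{ran}Q^*\otimes(\ker Q^*)^{\otimes(k-1)}$, and $\|\Lambda_k^*\|^2\le(1+\rho)^k$. Lemma 1 gives the operator bound $k\|\operatorname{Sym}\Lambda_k^*\|^2\le(1+\rho)\kappa^{k-1}$. The adjoint $\Lambda_k\operatorname{Sym}$ has the same norm. ∎

## B. Proofs

### B.1 Proof of Proposition 1

Let $W=T-\frac1n\sum_i\psi_P(Z_i)$, with decomposition (7). Since $T$ is unbiased and $h_\eta\in\mathcal N$, this fixed function has mean zero in every environment. In particular, $g_0=0$ and $g_1(z)=\mathbb E_PW(z,Z_2,\dots,Z_n)$.

For any environment $P'$, the mixture $(1-t)P+tP'$ is also an environment. Differentiating the mean of $W$ at $t=0$ gives

$$\mathbb E_{P'}g_1=0.\tag{8}$$

Choose $P'$ with a single context $x$ and arbitrary deterministic rewards $(r_a)$. Then $\sum_a\mu(a\mid x)g_1(x,a,r_a)=0$. Varying one $r_a$ at a time shows that $g_1$ does not depend on $r$, and hence $g_1\in\mathcal N$.

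The function $\psi_P$ is orthogonal to $\mathcal N$, and the terms of order $k\ge2$ are orthogonal to functions of one sample. So $W$ is uncorrelated with $\frac1n\sum_i\psi_P(Z_i)$, and their variances add. ∎

### B.2 Proof of Theorem 1

Define $W$ and $g_k$ as in B.1, without assuming unbiasedness. Then

$$U=\frac1N\sum_{i\le N}\psi_P(Z_i)+\sum_kc_k\sum_{S\subseteq[N],\,|S|=k}g_k(Z_S).$$

The operator $NQ_NJ_1\cdots J_{N-1}$ maps the first sum to $Q\psi_P=Q(\hat wr)+h_\eta$. It annihilates every term with $N\notin S$. Therefore

$$\hat h-h_\eta=N\sum_{k\ge1}c_k\sum_{S\ni N,\,|S|=k}(\Lambda_kg_k)(Z_N,Z_{S\setminus\{N\}}).$$

These terms are orthogonal. Using $\binom{N-1}{k-1}=\frac kN\binom Nk$, we obtain

$$\|\hat h-h_\eta\|^2=\sum_{k\ge1}Nc_k\binom nk\,k\|\Lambda_kg_k\|^2\le n\sum_{k\ge1}\binom nk\Big(\frac nN\Big)^{k-1}k\|\Lambda_kg_k\|^2.$$

By Lemma 2(a), the $k$-th term is at most $(1+\rho)(\kappa n/N)^{k-1}$ times the $k$-th term of $G_P(T)=n\sum_k\binom nk\|g_k\|^2$.

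In case (a), each of these factors is at most $1+\rho$. In case (b), the factor is at most 1 for $k\ge2$. For $k=1$ it can be replaced by 1, because $g_1\in\mathcal N$ by B.1 and so $Qg_1=g_1$.

Finally, at each context, $h_f$ is the projection of $\hat h$ onto a closed convex set containing $h_\eta$. Hence $R_P(A)\le\|\hat h-h_\eta\|^2$. ∎

### B.3 Proof of Theorem 2

Apply the Hoeffding decomposition in the training samples:

$$h_{A(Z_1,\dots,Z_m)}(z)-h_\eta(z)=\sum_{k=0}^m\sum_{|S|=k}e_k(z;Z_S),\qquad R_P(A)=\sum_k\binom mk\|e_k\|^2.$$

Each $e_k$ belongs to $\mathcal N$ in its first argument, so it is degenerate in all $k+1$ arguments. Put $\tilde e_k=(I\otimes J^{\otimes k})e_k$ and $c_k=\binom mk/\binom{n-1}k$. By construction,

$$T-\frac1n\sum_i\psi_P(Z_i)=\frac1n\sum_kc_k\sum_i\sum_{S\not\ni i,\,|S|=k}\tilde e_k(Z_i;Z_S)=\frac1n\sum_kc_k(k+1)\sum_{|B|=k+1}(\operatorname{Sym}\tilde e_k)(Z_B).$$

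Orthogonality and the identity $\frac{k+1}n\binom n{k+1}=\binom{n-1}k$ give

$$G_P(T)=\sum_kc_k\binom mk(k+1)\|\operatorname{Sym}\tilde e_k\|^2.\tag{9}$$

Lemma 2(b) gives $(k+1)\|\operatorname{Sym}\tilde e_k\|^2\le\kappa^k\|e_k\|^2$, while $c_k\le\kappa^{-k}$. Thus $G_P(T)\le R_P(A)$. Since $T$ has the form (1), it is unbiased, and Proposition 1 applies. ∎

### B.4 Proofs of Corollaries 1 and 2

Replacing each reward $r$ by an independent $\mathrm{Bernoulli}(r)$ draw turns $P$ into the binary environment with the same means. So $R^\star_m$ is unchanged if $\mathcal P$ is restricted to binary rewards.

The gap of (1) depends on the rewards only through the predictors $f_i$. If these are trained on the rounded rewards, the gap equals that in the binary environment.

Under (3), the binary environments of $\mathcal P$ lie in $\mathcal P_\rho$. Corollary 1 now follows from Theorem 1(b) with $N=\lceil\kappa(1+\rho)n\rceil$ and from Theorem 2.

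For Corollary 2, condition (3) holds with $\eta_0=1/2$ and a finite $\rho$. So $G_n^\star\to0$ if and only if $R_n^\star\to0$.

Suppose that $\mathcal F$ is totally bounded. From a finite $\delta$-net, choose the $f$ minimizing the empirical second moment of $\hat wr+h_f$. By (2), the population second moment is $L_P(f)$ plus a term independent of $f$. Hoeffding's inequality gives $\limsup_mR_m^\star\le\delta^2$, and $\delta$ is arbitrary.

Otherwise, $\mathcal F$ contains an infinite $\delta$-separated set. Draw $\eta$ uniformly from $M$ of its members. The law of $(x,a)$ is fixed, so $m$ binary samples carry at most $m$ bits of information about $\eta$. Fano's inequality with $M\to\infty$ gives $R_m^\star\ge\delta^2/4$ for every $m$. ∎

### B.5 Proof of Theorem 3

**The pilot.** Fix $t,\alpha>0$. Split $\lfloor\alpha n\rfloor$ samples into independent runs of a learner with accuracy $t$, and let $\eta_0$ be the pointwise median of the outputs, clipped to $[0,1]$. For large $n$, we have $\|\eta_0-\eta\|_\infty\le t$ except with probability $e^{-c'n}$.

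Take $p_0=\mathrm{Bernoulli}(\eta_0)$. Conditionally on the pilot, $P\in\mathcal P_{\hat\rho}$, where

$$\hat\rho=\frac{\|\eta_0-\eta\|_\infty^2}{\epsilon(1-\epsilon)}\le\frac2\epsilon.$$

**Part (a).** Take $\alpha=\delta/2$, and choose $t$ so that $\hat\rho\le\delta/4$ when the pilot succeeds. On fresh samples, apply Theorem 1(a) with $\rho=\delta/4$ and $N=\lceil\kappa n\rceil$. If the pilot fails, the loss is at most $\lambda^2$, because the output lies in $[0,1]$.

**Part (b).** A product of $n$ copies of $I-Q$ can have exponentially large norm when the pilot fails. We replace it by a polynomial of fixed degree.

Let $\theta=1-\delta/2=e^{-4\beta}$. We claim that some polynomial $p$ satisfies

$$p(0)=1,\qquad(j+1)\,p(j)^2\le\theta^{-j}\quad\text{for all integers }j\ge0.\tag{10}$$

The function $\sin(3\sqrt y)/(3\sqrt y)=\sum_l(-9y)^l/(2l+1)!$ has absolute value at most $1/(2\sqrt{j+1})$ at each integer $y=j\ge1$. For any $\xi>0$, we have $9^l/(2l+1)!\le\xi\beta^l/l!$ for all large $l$. A Taylor polynomial of large enough degree $d$ therefore has error at most $\xi e^{\beta j}$ at $j$. Choosing $\xi$ so that $\xi\sqrt{j+1}\le e^{\beta j}/2$ for all $j$ proves (10).

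Use $n_0=\lfloor\alpha n\rfloor$ samples for the pilot, with $\alpha\le\delta/4$. On the other $n_1$ samples, run the construction of Section 3.2 with $p(\sum_{j\ne i}Q_j)$ in place of $\prod_{j\ne i}J_j$. For large $n$, we have $m\le\theta(n_1-1)$.

Conditionally on the pilot, identity (9) holds for this block with $c_k\le\theta^k$ and $\tilde e_k=p(\mathsf Q)e_k$. Here $\mathsf Q=Q_1+\dots+Q_k$, and we index the query argument by 0.

Let $\Pi\phi=\mathbb E_P[\phi\mid x,a]-\mathbb E_P[\phi\mid x]$, which is an orthogonal projection, and let $\mathsf P=\Pi_1+\dots+\Pi_k$. Write $e_k=\sum_{j=0}^ke_{k,j}$, where $e_{k,j}$ lies in the eigenspace of $\mathsf P$ with eigenvalue $j$.

Since $\Pi_0e_{k,j}=e_{k,j}$, the function $F_j=\operatorname{Sym}e_{k,j}$ lies in the eigenspace of $\Pi_0+\mathsf P$ with eigenvalue $j+1$. The $F_j$ are thus orthogonal, and symmetry gives $\|\Pi_0F_j\|^2=\frac{j+1}{k+1}\|F_j\|^2$. From $\|F_j\|^2=\langle e_{k,j},\Pi_0F_j\rangle$ we conclude that $\|F_j\|^2\le\frac{j+1}{k+1}\|e_{k,j}\|^2$. By (10),

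$$(k+1)\|\operatorname{Sym}p(\mathsf P)e_k\|^2\le\theta^{-k}\|e_k\|^2.$$

Cauchy–Schwarz gives $\|Q-\Pi\|\le\sqrt{\hat\rho}$. Telescoping each monomial then gives $\|p(\mathsf Q)-p(\mathsf P)\|\le Ck^d\sqrt{\hat\rho}$, where $C$ depends only on $p$ and $\epsilon$. Since $k^d\sqrt{k+1}\,\theta^{k/2}$ is bounded in $k$,

$$\theta^k(k+1)\|\operatorname{Sym}\tilde e_k\|^2\le\big(1+C'\sqrt{\hat\rho}\big)^2\|e_k\|^2.$$

By (9), the conditional gap of this block is at most $(1+C'\sqrt{\hat\rho})^2R_P(A)$.

For the $n_0$ pilot summands, use the predictor that $A$ computes from $m$ samples of the other block. The sum of their errors $h_{f_i}-h_\eta$ has second moment $n_0R_P(A)$. The full estimator has the form (1), and Minkowski's inequality gives

$$\sqrt{G_P(T)}\le\Big(\sqrt\alpha+1+C'\sqrt{\mathbb E\hat\rho}\Big)\sqrt{R_P(A)}.$$

Taking $\alpha$ and $t$ small, and then $n$ large, proves (b).

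**The limit.** Parts (a) and (b), with the rounding argument of B.4, give

$$\frac{R^\star_{(1+\delta)n}-e^{-cn}}{1+\delta}\le G_n^\star\le(1+\delta)R^\star_{(1-\delta)n}.$$

Divide by $R_n^\star$, let $n\to\infty$ using regular variation, and then let $\delta\to0$. ∎

### B.6 Proof of Proposition 2

The extracted algorithm now outputs $\hat wr+\hat h$, without the final projection. In (1), the learned element of $\mathcal N_{\rm lin}$ takes the place of $h_{f_i}$. The arguments of B.1–B.3 use only the following four facts.

1. *Elements of $\mathcal N_{\rm lin}$ have mean zero in every linear environment.* This follows from the definition.

2. *The operator $Q$ projects onto $\mathcal N_{\rm lin}$, annihilates constants, and satisfies (4).* It annihilates constants because $p_0$ is linear. For (4), change measure to $p_0$, use that $Q$ is a contraction there, and change back. Each change costs a factor $\sqrt{1+\rho}$ in the squared norm.

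3. *We have $\psi_P-\hat wr\in\mathcal N_{\rm lin}$ and $\psi_P\perp\mathcal N_{\rm lin}$.* Let $w_P=\mathbf q_x^\top\Gamma_x^\dagger\mathbf a/s_P^2$. The first claim follows from $\mathbb E_\mu[w_P\mathbf a\mid x]=\mathbb E_\mu[\hat w\mathbf a\mid x]=\mathbf q_x$. For the second, $\mathbb E_P[\psi_P(h+ur)\mid x]=\mathbb E_\mu[w_Pus_P^2\mid x]=\mathbf q_x^\top\Gamma_x^\dagger\mathbb E_\mu[u\mathbf a\mid x]=0$.

4. *If $T$ is unbiased, then $g_1\in\mathcal N_{\rm lin}$.* Mixtures of linear environments are linear, so (8) holds for every linear $P'$. Fix a context and keep the means of $p_0$. For one action, compare a deterministic reward with all two-point distributions having the same mean. This shows that $g_1=h+ur$ is affine in $r$. Then (8) gives $\mathbb E_\mu[h+u\,\boldsymbol\eta^\top\mathbf a\mid x]=0$ for all $\boldsymbol\eta$ in an open set, which is the claim. ∎

### B.7 Proof of Theorem 4

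The first step is the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Differentiating the log density of $P_s$ shows that its score is $(\psi_{P_s}-\tilde V(P_s))/\lambda$. All quantities are bounded, so we may differentiate under the integral.

Under $P_s$, set

$$\ell=\frac1n\sum_i\psi_{P_s}(Z_i)-\tilde V(P_s),\qquad W=T-\tilde V(P_s)-\ell,\qquad B(s)=\mathbb E_{P_s}W.$$

Then

$$\frac{d}{ds}\mathbb E_{P_s}T=\frac n\lambda\mathbb E_{P_s}[T\ell]=\frac{\sigma_{P_s}^2+n\,\mathbb E_{P_s}[W\ell]}\lambda,\qquad\frac d{ds}\tilde V(P_s)=\frac{\sigma_{P_s}^2}\lambda.$$

The second identity uses $\psi_{P_s}\perp\mathcal N$. Subtracting gives $n\,\mathbb E_{P_s}[W\ell]=\lambda B'(s)$.

Let $v(s)=V(P_s)-\tilde V(P_s)$. The density of $D_s(dx)$ relative to $D(dx)$ is at most $e^{|s|}$, so $0\le v(s)\le3b$. Expanding $T-V(P_s)=\ell+W-v(s)$ yields

$$\mathcal E_{P_s}(T)=G_{P_s}(T)+2\lambda B'(s)-2nv(s)B(s)+nv(s)^2.$$

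Put $y^2=\langle G(T)\rangle$, so that $\langle B^2\rangle\le y^2/n$. The density $q$ vanishes at $\pm\tau$ and satisfies $\int(q')^2/q=10/\tau^2$. Integration by parts and Cauchy–Schwarz give $|\langle B'\rangle|\le4y/(\tau\sqrt n)$. Hence

$$\langle\mathcal E(T)\rangle\ge y^2-2\Delta y.$$

This implies both $\langle\mathcal E(T)\rangle\ge-\Delta^2$ and $y\le\sqrt{\max\{\langle\mathcal E(T)\rangle,0\}}+2\Delta$.

Now apply Theorem 1(a) with $N=\lceil\kappa n\rceil$, followed by Theorem 2. This gives a leave-one-out DR estimator $T'$ on $n'=\lceil\kappa^2n\rceil+1\le6n$ samples, with $G(T')\le(1+\rho)G(T)$ throughout $\mathcal P_\rho$.

By Proposition 1, $\mathcal E_{P_s}(T')=G_{P_s}(T')+n'v(s)^2$. Therefore $\langle\mathcal E(T')\rangle\le(1+\rho)y^2+6\Delta^2$. Take square roots and use $2+\sqrt6<5$. ∎

### B.8 Proof of Proposition 3

Let $Y_i=(x_i,r_i^*)$, where $r_i^*$ is the reward that the action $\pi(x_i)$ would receive. The observed reward is $r_i^*\mathbf 1\{a_i=\pi(x_i)\}$.

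The function $\mathbb E[T\mid Y_1,\dots,Y_n]-\frac1n\sum_ir_i^*$ is symmetric and does not depend on $P$. It has mean zero under every i.i.d. law of the $Y_i$. For finitely supported laws, this mean is a homogeneous polynomial in the probabilities, so comparing coefficients shows that the function vanishes identically.

Let $W=T-\frac1n\sum_i\psi_P(Z_i)$ and $W_i=\mathbb E[W\mid Y,a_i]$, where $Y=(Y_1,\dots,Y_n)$. Given $Y$, the actions are independent and $W$ has mean zero. Bessel's inequality gives $\sum_i\|W_i\|^2\le\|W\|^2$, so $\|nW_n\|^2\le G_P(T)$ by symmetry.

We have $nW_n=\hat h-h_\eta$, where

$$\hat h=n\,\mathbb E[T\mid Y,a_n]-\sum_{j<n}r_j^*-w(x_n,a_n)r_n.$$

For $a_n\ne\pi(x_n)$, this does not depend on $r_n^*$. It has mean zero over $a_n$, so its value at $\pi(x_n)$ does not depend on $r_n^*$ either. Thus $\hat h$ is a control variate computed from $Y_1,\dots,Y_{n-1}$. Projecting as in Section 3.1 gives a predictor with risk at most $G_P(T)$.

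To obtain the $Y_j$, accept each logged sample with probability $w/\lambda$. The accepted pairs $(x,r)$ are i.i.d. copies of $Y_1$, and their expected number is at least $2n$. By Chernoff's bound, fewer than $n$ are accepted with probability at most $e^{-n/4}$. In that case output $f=0$, whose loss is at most $\mathbb E[w^2]\le\lambda$. ∎

### B.9 Proof of Proposition 4

Let $K=n/256$ and $\epsilon=p/64$. Contexts are uniform on $\{1,\dots,K\}\times\{\pm1\}$. The target always plays action 1, which is logged with probability $p$. Action 0 has reward zero.

For $\omega\in\{\pm1\}^K$, action 1 has a binary reward with mean

$$\eta((k,s),1)=\tfrac12+(\tfrac12-\epsilon)\,s\,\omega_k.$$

Take $\eta_0=1/2$ on action 1 and $\eta_0=0$ on action 0. Then (3) holds with $\rho=1/(4\epsilon)=16/p$.

**Evaluation.** Using only the contexts, form as many disjoint pairs of samples with contexts $(k,+1)$ and $(k,-1)$ as possible. Define

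$$T=\frac12+\frac1n\sum_{\text{pairs }\{i,j\}}\frac{\mathbf 1\{a_i=a_j=1\}}{p^2}(r_i+r_j-1)+\frac1n\sum_{\text{unpaired }i}\frac{\mathbf 1\{a_i=1\}}p\Big(r_i-\frac12\Big).$$

In every environment, the conditional mean of $T$ given the contexts is $\frac1n\sum_i\eta(x_i,1)$. So $T$ is unbiased, and this conditional mean contributes at most $\sigma_P^2$ to $n\operatorname{Var}_P(T)$.

Given the contexts, the terms of $T$ are independent. In our family, each of the at most $n/2$ pair terms has variance at most $2\epsilon/p^2$. Each unpaired term has variance at most $1/(4p)$, and the expected number of unpaired samples is at most $K\sqrt{n/K}=n/16$. Hence

$$G_P(T)\le\frac{\epsilon}{p^2}+\frac1{64p}=\frac1{32p}.$$

**Regression.** Here $L_P(f)=\frac{1-p}p\,\mathbb E_x(f(x,1)-\eta(x,1))^2$. Draw $\omega$ uniformly, and suppose that $m\le n/(512p)=K/(2p)$.

With probability at least $1-mp/K\ge1/2$, no training sample has both action 1 and the same index $k$ as the query. On this event, $\omega_k$ is still uniform given the data. The average risk is therefore at least

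$$\frac{1-p}p\cdot\frac12\cdot\Big(\frac12-\epsilon\Big)^2\ge\frac1{4p}\Big(\frac{63}{128}\Big)^2>\frac1{17p}.$$

Both bounds remain valid with $\epsilon=0$, which gives deterministic rewards. ∎
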